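# Exact Convergence Rates for Conical Regularization by Constructible Dilating Cones with an Application to $L^p$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadamba, Khan and Sama regularized a cone-constrained least-squares problem by constructible dilating cones and proved an error bound of order $\sqrt\varepsilon$ under the Slater condition. For based cones and nonzero slack at the solution, and with no constraint qualification, we determine all pairs of quasi-concave rates at which the optimal values and the solutions can converge. The error in the value is $\mathcal O(\varepsilon)$ if and only if some Lagrange multiplier is dominated by the functionals representing the cone. In that case, which includes the setting of the earlier theorem, the error in the solution is $o(\sqrt\varepsilon)$ and has a quasi-concave majorant $\omega$ with $\int_0^1\omega(t)^2t^{-2}dt<\infty$. Every such $\omega$ occurs as an exact rate. Under the Slater condition, rescaling the functionals gives an error $\mathcal O(\varepsilon)$. For $L^p$ constraints with $p<\infty$, represented by cell averages, the existence of a multiplier implies no rate at all, whereas Hölder data, a pointwise Slater condition and quasi-uniform cells give sharp power rates.

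## 1. Introduction

Throughout, $U$ and $V$ are real Hilbert spaces, and $Y$ is a real Banach space ordered by a closed convex cone $K$ with positive dual $K^*$. We suppose that $K$ is based, and we fix $\beta^*\in Y^*$ of norm one that is strictly positive on $K\setminus\{0\}$. Given bounded linear operators $S\colon U\to V$ and $G\colon U\to Y$, elements $z_d\in V$, $u_d\in U$, $w\in Y$, and $\kappa>0$, consider the problem

$$\text{Minimize } J(u):=\frac12\|Su-z_d\|_V^2+\frac\kappa2\|u-u_d\|_U^2\quad\text{subject to } Gu\le_K w. \tag{1.1}$$

We assume that it is feasible, denote its unique solution by $\overline u$, and put $\overline q=G\overline u-w$. A *multiplier* is a functional $\mu^*\in K^*$ with $DJ(\overline u)+\mu^*\circ G=0$ and $\mu^*(\overline q)=0$. The problem is *regular* if it has a multiplier. It is classical [14, Section 8.3] that regularity follows from the Slater condition

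$$w-G\overline a\in\operatorname{int}K\quad\text{for some }\overline a\in U. \tag{1.2}$$

Many cones of interest have empty interior. Conical regularization, introduced by Khan and Sama [12], replaces $K$ by larger solid cones $\mathcal K_\varepsilon$, $0<\varepsilon<1$:

$$\text{Minimize } J(u)\quad\text{subject to } Gu\le_{\mathcal K_\varepsilon}w. \tag{1.3}$$

One choice is the Henig cone [4, 7]
$$K_\varepsilon=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_Y),\qquad \Theta=\{y\in K:\beta^*(y)=1\}.$$
Jadamba, Khan and Sama [11] proposed a more explicit one. If $K=\{y:\lambda_i^*(y)\ge0\text{ for all }i\in I\}$ with $\|\lambda_i^*\|=1$, their *constructible* cone is

$$C_\varepsilon=\{y\in Y:\varepsilon\beta^*(y)+(1-\varepsilon)\lambda_i^*(y)\ge0\text{ for all }i\in I\}. \tag{1.4}$$

Let $u_\varepsilon$ solve (1.3). We study the two errors
$$g(\varepsilon)=J(\overline u)-J(u_\varepsilon),\qquad E(\varepsilon)=\|u_\varepsilon-\overline u\|_U$$
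under the standing assumptions

$$\overline q\ne0,\qquad DJ(\overline u)\ne0. \tag{1.5}$$

The first is also imposed in [11]. The second excludes only the trivial case in which $\overline u$ minimizes $J$ over $U$, so that $u_\varepsilon=\overline u$.

The main estimate of [11] is $E(\varepsilon)=\mathcal O(\sqrt\varepsilon)$. It is proved for $K_\varepsilon$ when the problem is regular [11, Theorem 3.3], and for $C_\varepsilon$, through a theorem of Alt [1], when (1.2) holds [11, Theorem 3.8]. In general only $E^2=\mathcal O(g)$ is obtained there. In particular, no a priori rate is given for the principal application, $K=L^p_+$ with $p<\infty$. The Henig scheme was studied further for $\ell^p_+$ constraints in [10], and [13] relates the stability of conical regularization to optimization problems on the regularized trajectory. We know of no a priori rate for $C_\varepsilon$ without (1.2).

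In this paper we remove the Slater condition, sharpen the estimate, and show that the sharpened form is optimal. With no constraint qualification, $E$ has a quasi-concave majorant $\omega$ such that

$$g(\varepsilon)\lesssim E(\varepsilon)\le\omega(\varepsilon),\qquad \varepsilon\int_\varepsilon^1\frac{\omega(t)^2}{t^2}\,dt\lesssim g(\varepsilon) \tag{1.6}$$

for small $\varepsilon$ (Theorem 3.3). These are the only restrictions on quasi-concave rates for $g$ and $E$ (Theorem 3.6). For example, if $r,s\in(0,1]$, then $g\asymp\varepsilon^r$ and $E\asymp\varepsilon^s$ can occur together exactly when $r/2\le s\le r$ and $(r,s)\ne(1,1/2)$.

We also show that $g=\mathcal O(\varepsilon)$ if and only if there is a multiplier that is *admissible* for the family $\{\lambda_i^*\}$ (Theorem 3.4). Then $\int_0^1\omega(t)^2t^{-2}dt<\infty$ and $E=o(\sqrt\varepsilon)$, which strengthens both estimates of [11] (Corollary 3.5). Under (1.2), a rescaling of the $\lambda_i^*$ enlarges the cones and nevertheless gives $E\asymp\varepsilon$ (Theorem 3.7).

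For the cones used in [11] for $L^p_+$, $p<\infty$, regular problems can converge arbitrarily slowly (Theorem 4.1). Thus admissibility cannot be replaced by regularity. For Hölder data with a pointwise Slater point and quasi-uniform cells, we obtain sharp power rates even when no multiplier exists (Theorem 4.3). Section 5 proves the orders that were observed numerically in [11].

Several of our tools have precedents. The relation between the slope of a value function, exact penalties and multipliers is classical [3, 6]. Estimate (3.9) is in the spirit of approximate source conditions [9]. The integral in (1.6) is analogous to those defining the interpolation classes of D. Brézis [5], and our handling of quasi-concave functions comes from interpolation theory [2]. Contraction towards a Slater point was used by Robinson [15]. Hölder continuity of the state was used in [8] to obtain rates for Moreau–Yosida regularization.

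We close with notation. We write $A\lesssim B$ if $A\le cB$ for all small values of the parameter, with $c$ independent of it, and $A\asymp B$ if also $B\lesssim A$. A *rate* is a quasi-concave function $\omega\colon(0,1]\to(0,\infty)$ with $\omega(0+)=0$. Quasi-concave means that $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Every rate satisfies $\omega(t)\ge\omega(1)t$, and $\omega(ct)\asymp\omega(t)$ for fixed $c>0$. The closed unit ball of $Y$ is $B_Y$. Finally, $\|u\|_J^2=\|Su\|_V^2+\kappa\|u\|_U^2$ defines an equivalent Hilbert norm on $U$, and $J(u)=J(u_\circ)+\frac12\|u-u_\circ\|_J^2$, where $u_\circ$ is the unconstrained minimizer.

## 2. A gauge description of the dilating cones

We allow the representing functionals to have norm less than one, because their scaling affects the rate.

**Definition 2.1.** A *representation* of $K$ is a nonempty family $\Lambda=\{\lambda_i^*\}_{i\in I}\subset K^*$ such that $\|\lambda_i^*\|\le1$ and $K=\{y:\lambda_i^*(y)\ge0\text{ for all }i\}$. It is *normalized* if all these norms equal one. Its *gauge* is
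$$\rho(y)=\max\Big\{0,\ \sup_{i\in I}\lambda_i^*(y)\Big\}.$$

The gauge is sublinear and $1$-Lipschitz, and it vanishes exactly on $-K$. By the Hahn–Banach theorem,

$$\operatorname{dist}(-y,K)=\max\{\mu^*(y):\mu^*\in K^*,\ \|\mu^*\|\le1\}. \tag{2.1}$$

Hence the representation by all unit functionals in $K^*$ has gauge $\operatorname{dist}(-\,\cdot\,,K)$. For any representation we define $C_\varepsilon$ by (1.4), and we set
$$D_t=\{y\in Y:\rho(-y)\le t\beta^*(y)\},\qquad t>0.$$

**Lemma 2.2.** *The cones $D_t$ are closed, convex and pointed. They contain $K\setminus\{0\}$ in their interiors, and their intersection is $K$. Moreover:*

(i) $C_\varepsilon=D_{\varepsilon/(1-\varepsilon)}$.

(ii) *If $\rho=\operatorname{dist}(-\,\cdot\,,K)$, then $D_{\varepsilon/(1+\varepsilon)}\subset K_\varepsilon\subset D_{\varepsilon/(1-\varepsilon)}$.*

*Proof.* If $y\in D_t$ and $\beta^*(y)\le0$, then $\rho(-y)=0$, so $y\in K$ and therefore $y=0$. Thus $\beta^*$ is strictly positive on $D_t\setminus\{0\}$, and $D_t$ is pointed. The other initial assertions follow directly from the properties of $\rho$.

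(i) It suffices to check that $\beta^*\ge0$ on $C_\varepsilon$. If $y\in C_\varepsilon$ had $\beta^*(y)<0$, then all $\lambda_i^*(y)$ would be positive. This would give $y\in K$, a contradiction.

(ii) Let $y=a(\theta+\varepsilon z)$ with $a\ge0$, $\theta\in\Theta$ and $z\in B_Y$. Then $\operatorname{dist}(y,K)\le a\varepsilon$ and $\beta^*(y)\ge a(1-\varepsilon)$. Taking closures gives the second inclusion.

For the first, put $t=\varepsilon/(1+\varepsilon)$ and suppose that $\operatorname{dist}(y,K)<t\beta^*(y)$. Choose $k\in K$ with $\|y-k\|\le t\beta^*(y)$. Then $\beta^*(k)\ge(1-t)\beta^*(y)>0$, so $\|y-k\|\le\varepsilon\beta^*(k)$ and $y\in K_\varepsilon$. An arbitrary $y\in D_t$ is the limit of the points $y+\theta/j$, with $\theta\in\Theta$ fixed, and these satisfy the strict inequality. $\square$

**Definition 2.3.** A functional $\mu^*\in K^*$ is *admissible* for $\Lambda$ if
$$|\mu^*|_\Lambda:=\inf\{m\ge0:\mu^*(y)\le m\rho(y)\text{ for all }y\in Y\}<\infty .$$

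**Lemma 2.4.** *Every $\mu^*\in K^*$ is admissible if $\rho=\operatorname{dist}(-\,\cdot\,,K)$, or if $\Lambda$ is normalized and $\operatorname{int}K\neq\emptyset$. If $Y$ is separable, then $K$ has a countable normalized representation with $\rho=\operatorname{dist}(-\,\cdot\,,K)$.*

*Proof.* By (2.1), $\mu^*(y)\le\|\mu^*\|\operatorname{dist}(-y,K)$, which settles the first case. In the second, choose $e\in Y$ and $k>0$ with $e+kB_Y\subset K$. Then $\lambda_i^*(e)\ge k$ for all $i$, so $-y+\rho(y)e/k\in K$. Hence $\operatorname{dist}(-y,K)\le\|e\|\rho(y)/k$.

Now let $\{y_i\}$ be a dense sequence in $Y$. For each $y_i\notin-K$, choose a maximizer $\lambda_i^*$ in (2.1), which necessarily has norm one. The gauge of this family agrees with $\operatorname{dist}(-\,\cdot\,,K)$ at every $y_i$, and hence everywhere. In particular, the family represents $K$. $\square$

## 3. Stability estimates

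Fix a representation $\Lambda$ and closed convex cones $\mathcal K_\varepsilon$ with

$$D_{\varepsilon/(1+\varepsilon)}\subset\mathcal K_\varepsilon\subset D_{\varepsilon/(1-\varepsilon)}. \tag{3.1}$$

By Lemma 2.2, this covers the constructible cones of every representation. It also covers the Henig cones, for which we always take $\rho=\operatorname{dist}(-\,\cdot\,,K)$. Put
$$b=\beta^*(-\overline q)>0,\qquad f(u)=\rho(Gu-w).$$
The function $f$ is convex, Lipschitz and nonnegative, and its zero set is the feasible set of (1.1). We compare (1.3) with the simpler problem

$$\text{Minimize } J(u)\quad\text{subject to } f(u)\le\delta. \tag{3.2}$$

For $\delta\ge0$, let $v_\delta$ be its solution and let $\varphi(\delta)=J(\overline u)-J(v_\delta)$. Derivatives of concave functions are taken from the right.

**Lemma 3.1.** *The function $\varphi$ is bounded, concave and nondecreasing. It is positive on $(0,\infty)$, and $\varphi(0+)=0$. For $\delta>0$ and $u\in U$,*

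$$J(u)+\varphi'(\delta)\,(f(u)-\delta)\ge J(v_\delta)+\tfrac12\|u-v_\delta\|_J^2. \tag{3.3}$$

*In particular,*

$$\tfrac12\|v_\delta-\overline u\|_J^2\le\varphi(\delta)-\delta\varphi'(\delta). \tag{3.4}$$

*Proof.* Boundedness and monotonicity are clear, and concavity follows from the convexity of $J$ and $f$. A short step from $\overline u$ towards $u_\circ\ne\overline u$ shows that $\varphi(\delta)>0$ for $\delta>0$. The points $v_\delta$ are bounded, and their weak cluster points as $\delta\to0$ are feasible for (1.1). Weak lower semicontinuity of $J$ then gives $\varphi(0+)=0$.

Put $m=\varphi'(\delta)\ge0$. By concavity,
$$J(u)\ge J(\overline u)-\varphi(f(u))\ge J(v_\delta)-m(f(u)-\delta).$$
Since $f(v_\delta)\le\delta$, the function $J+m(f-\delta)$ attains its minimum at $v_\delta$, with value $J(v_\delta)$. It remains convex after subtracting $\frac12\|\cdot\|_J^2$, which gives (3.3). Taking $u=\overline u$ gives (3.4). $\square$

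**Proposition 3.2.** *As $\varepsilon\to0$,*
$$\frac{g(\varepsilon)}{\varphi(b\varepsilon)}\to1,\qquad E(\varepsilon)\asymp\|v_{b\varepsilon}-\overline u\|_U,\qquad \varepsilon\lesssim g(\varepsilon)\lesssim E(\varepsilon).$$

*Proof.* Write $\delta=b\varepsilon$, $r=\|v_\delta-\overline u\|_U$, $E=E(\varepsilon)$ and $L=\|G\|/b$. By Lemma 3.1, $r\to0$. Also $E$ is bounded, since $J(u_\varepsilon)\le J(\overline u)$. For every $u$,
$$|\beta^*(w-Gu)-b|\le bL\|u-\overline u\|_U.$$

For small $\varepsilon$, the number $\vartheta=(1-Lr)/(1+\varepsilon)$ lies in $(0,1)$. The point $v=\overline u+\vartheta(v_\delta-\overline u)$ satisfies
$$f(v)\le\vartheta\delta=\frac{\varepsilon}{1+\varepsilon}\,b(1-Lr)\le\frac\varepsilon{1+\varepsilon}\,\beta^*(w-Gv).$$
By (3.1), it is feasible for (1.3). Convexity of $J$ yields

$$g(\varepsilon)\ge\vartheta\varphi(\delta)\ge(1-Lr-\varepsilon)\,\varphi(\delta). \tag{3.5}$$

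The other inclusion in (3.1) gives $f(u_\varepsilon)\le\delta(1+LE)/(1-\varepsilon)$. Thus $f(u_\varepsilon)-\delta\le2\delta(LE+\varepsilon)$ for $\varepsilon\le1/2$. We insert $u_\varepsilon$ into (3.3) and use $0\le\delta\varphi'(\delta)\le\varphi(\delta)$ to get

$$g(\varepsilon)+\tfrac12\|u_\varepsilon-v_\delta\|_J^2\le(1+2LE+2\varepsilon)\,\varphi(\delta). \tag{3.6}$$

Subtracting (3.5), we obtain

$$(E-r)^2\le\|u_\varepsilon-v_\delta\|_U^2\lesssim\varphi(\delta)\,(E+r+\varepsilon). \tag{3.7}$$

Hence $E\to0$, and (3.5) and (3.6) show that $g(\varepsilon)/\varphi(\delta)\to1$.

Concavity of $\varphi$ gives $\varepsilon\lesssim\varphi(\delta)$. Convexity of $J$ gives $\varphi(\delta)\le\|DJ(\overline u)\|r$ and $g(\varepsilon)\le\|DJ(\overline u)\|E$. Therefore $\varepsilon\lesssim\varphi(\delta)\lesssim\min\{E,r\}$, and (3.7) implies $(E-r)^2\lesssim Er$. So $E/r+r/E$ is bounded. $\square$

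### 3.1. Stability without the Slater condition

We will use the following elementary formulas, valid for $\delta>0$ and $\tau\ge0$:

$$\delta\int_\delta^\infty\frac{\min\{t,\tau\}^2}{t^2}\,dt=\tau^2-(\tau-\delta)_+^2\le2\tau\min\{\delta,\tau\},\qquad\int_0^\infty\frac{\min\{t,\tau\}^2}{t^2}\,dt=2\tau. \tag{3.8}$$

**Theorem 3.3.** *Assume (1.5) and (3.1). There is a rate $\omega$ such that, for small $\varepsilon$,*
$$g(\varepsilon)\lesssim E(\varepsilon)\le\omega(\varepsilon),\qquad\varepsilon\int_\varepsilon^1\frac{\omega(t)^2}{t^2}\,dt\lesssim g(\varepsilon).$$

*Proof.* The function $\varphi'$ is nonincreasing and right-continuous, and it tends to zero at infinity. Let $\sigma$ be the positive measure on $(0,\infty)$ with $\sigma((\delta,\infty))=\varphi'(\delta)$. Then
$$\varphi(\delta)=\int\min\{\delta,\tau\}\,d\sigma(\tau),\qquad\varphi(\delta)-\delta\varphi'(\delta)=\int_{(0,\delta]}\tau\,d\sigma(\tau),$$
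and $0<\int\tau\,d\sigma=\sup\varphi<\infty$. Define
$$\omega_0(\delta)^2=\int\frac{\min\{\delta,\tau\}^2}{\tau}\,d\sigma(\tau),\qquad\delta>0.$$
The function $\omega_0$ is positive and quasi-concave, and $\omega_0(0+)=0$ by dominated convergence. By (3.4), $\|v_\delta-\overline u\|_J^2\le2\omega_0(\delta)^2$. Tonelli's theorem and (3.8) give
$$\delta\int_\delta^\infty\frac{\omega_0(t)^2}{t^2}\,dt\le2\int\min\{\delta,\tau\}\,d\sigma(\tau)=2\varphi(\delta).$$
By Proposition 3.2, the rate $\omega(\varepsilon)=c\,\omega_0(b\varepsilon)$ has the required properties if $c$ is large enough. $\square$

**Theorem 3.4.** *Assume (1.5) and (3.1). For every admissible $\mu^*\in K^*$ and every $\delta\geq0$,*

$$\varphi(\delta)\le\delta\,|\mu^*|_\Lambda-\mu^*(\overline q)+\frac1{2\kappa}\|DJ(\overline u)+\mu^*\circ G\|_{U^*}^2. \tag{3.9}$$

*Moreover,*
$$\lim_{\varepsilon\to0}\frac{g(\varepsilon)}\varepsilon=b\,\min\{|\mu^*|_\Lambda:\mu^*\text{ is an admissible multiplier}\},$$
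*where $\min\emptyset=\infty$. In particular, $g(\varepsilon)=\mathcal O(\varepsilon)$ if and only if an admissible multiplier exists.*

*Proof.* Put $h=v_\delta-\overline u$. Then
$$\mu^*(Gh)=\mu^*(Gv_\delta-w)-\mu^*(\overline q)\le\delta|\mu^*|_\Lambda-\mu^*(\overline q),$$
and
$$\varphi(\delta)=\mu^*(Gh)-(DJ(\overline u)+\mu^*\circ G)(h)-\tfrac12\|h\|_J^2.$$
Young's inequality gives (3.9).

Let $m=\lim_{\delta\to0}\varphi(\delta)/\delta=\sup_{\delta>0}\varphi(\delta)/\delta$. By Proposition 3.2, $g(\varepsilon)/\varepsilon\to bm$. By (3.9), $m\le|\mu^*|_\Lambda$ for every admissible multiplier.

Conversely, suppose that $m<\infty$. Then
$$J(u)\ge J(\overline u)-\varphi(f(u))\ge J(\overline u)-mf(u)\quad\text{for all }u,$$
so $\overline u$ minimizes $J+mf$. The sum and chain rules for continuous convex functions provide $\nu^*\in\partial\rho(\overline q)$ with $DJ(\overline u)+m\nu^*\circ G=0$. Since $\rho$ is sublinear, $\nu^*\le\rho$ and $\nu^*(\overline q)=\rho(\overline q)=0$. Since $\rho$ vanishes on $-K$, we also have $\nu^*\in K^*$. Thus $m\nu^*$ is a multiplier with $|m\nu^*|_\Lambda\le m$. $\square$

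**Corollary 3.5.** *Assume (1.5) and (3.1). If there is an admissible multiplier, then $g(\varepsilon)\asymp\varepsilon$, and $E(\varepsilon)\le\omega(\varepsilon)$ for small $\varepsilon$, where $\omega$ is a rate satisfying*

$$\int_0^1\frac{\omega(t)^2}{t^2}\,dt<\infty. \tag{3.10}$$

*In particular, $E(\varepsilon)=o(\sqrt\varepsilon)$. These conclusions hold for every regular problem in each of the following cases:*

(a) *$\mathcal K_\varepsilon=C_\varepsilon$, the representation is normalized, and $\operatorname{int}K\ne\emptyset$;*

(b) *$\mathcal K_\varepsilon=K_\varepsilon$;*

(c) *$Y$ is separable, and $\mathcal K_\varepsilon=C_\varepsilon$ is built on the countable representation of Lemma 2.4.*

*Proof.* Combine Theorems 3.3 and 3.4 with Lemma 2.4, and note that
$$\frac{\omega(\varepsilon)^2}{2\varepsilon}\le\int_\varepsilon^{2\varepsilon}\frac{\omega(t)^2}{t^2}\,dt\to0.\qquad\square$$

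Case (a) contains [11, Theorem 3.8], and case (b) contains [11, Theorem 3.3].

### 3.2. Sharpness of the estimates

**Theorem 3.6.** *Let $\psi$ and $\omega$ be rates. Consider problems satisfying (1.5), regularized by the constructible cones of a normalized representation.*

(i) *There is such a problem with $g\asymp\psi$ and $E\asymp\omega$ if and only if*

$$\psi(\varepsilon)\lesssim\omega(\varepsilon)\quad\text{and}\quad\varepsilon\int_\varepsilon^1\frac{\omega(t)^2}{t^2}\,dt\lesssim\psi(\varepsilon). \tag{3.11}$$

(ii) *There is such a problem satisfying the Slater condition and $E\asymp\omega$ if and only if (3.10) holds.*

*Both statements are also true for the Henig regularization.*

*Proof.* Necessity in (i) follows from Theorem 3.3. Indeed, on some interval $(0,\varepsilon_0]$ the rate $\omega$ is bounded by a multiple of the majorant found there, and the remaining part of the integral contributes $\mathcal O(\varepsilon)=\mathcal O(\psi(\varepsilon))$. Necessity in (ii) follows from Corollary 3.5.

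For sufficiency we take $Y=\ell^\infty$, $K=\ell^\infty_+$, $\beta^*(y)=\sum_{i\ge1}2^{-i}y_i$, and the representation by coordinates. Its gauge is $\operatorname{dist}(-\,\cdot\,,K)$, so Proposition 3.2 applies to both regularizations. We specify $G$ and $w$ by listing countably many scalar inequalities, in any order. Problem (3.2) then adds $\delta$ to each right-hand side.

*Step 1: a sequence associated with $\omega$.* We construct a nonnegative $d=(d_j)\in\ell^2$ such that

$$\sum_{j\ge1}\min\{\delta,d_j\}^2\asymp\omega(\delta)^2\quad\text{uniformly for }0<\delta\le1. \tag{3.12}$$

The function $W(\tau)=\inf_{0<t\le1}\omega(t)^2(1+\tau/t^2)$ is concave and nondecreasing. Since $\omega(\delta)\le\omega(t)\max\{1,\delta/t\}$, it satisfies
$$\omega(\delta)^2\le W(\delta^2)\le2\omega(\delta)^2.$$
In particular, $W(0+)=0$. Let $d_j^2$ be the length of $\{\tau\in(0,1):\lceil W'(\tau)\rceil\ge j\}$, which is either empty or an interval with left endpoint $0$. Then
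$$\sum_j\min\{\delta,d_j\}^2=\int_0^{\delta^2}\lceil W'(\tau)\rceil\,d\tau\in\big[W(\delta^2),\,W(\delta^2)+\delta^2\big].$$
This proves (3.12), because $\delta\le\omega(\delta)/\omega(1)$. Taking $\delta=1$ shows that $d\in\ell^2$.

*Step 2: sufficiency in* (i). On $U=\ell^2\times\mathbb R$, minimize $\frac12\|x-d\|^2+\frac12(z-1)^2$ subject to
$$x_j\le0\quad(j\ge1),\qquad\frac{z}{2^i\psi(2^{-i})}\le2^{-i}\quad(i\ge0).$$
The operator $G$ is bounded, since $2^i\psi(2^{-i})\ge\psi(1)$. The solution of (3.2) is
$$x_j=\min\{\delta,d_j\},\qquad z=\min\{1,\chi(\delta)\},\qquad\chi(\delta):=\inf_{i\ge0}\psi(2^{-i})(1+2^i\delta).$$
As $\chi(0)=0$, we have $\overline u=0$, and (1.5) holds. For $0<\delta\le1$, quasi-concavity gives $\chi(\delta)\ge\psi(\delta)$, and choosing $2^{-i}\in(\delta/2,\delta]$ gives $\chi(\delta)\le3\psi(\delta)$. Hence, by (3.11) and (3.12),
$$\|v_\delta\|_U^2\asymp\omega(\delta)^2+\psi(\delta)^2\asymp\omega(\delta)^2.$$
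Furthermore,
$$\varphi(\delta)=z-\frac{z^2}2+\frac12\sum_j\big(d_j^2-(d_j-\delta)_+^2\big).$$
Here $z-z^2/2\asymp\psi(\delta)$. By (3.8), (3.12) and (3.11), the sum equals
$$\delta\int_\delta^\infty\sum_j\frac{\min\{t,d_j\}^2}{t^2}\,dt\lesssim\delta\int_\delta^1\frac{\omega(t)^2}{t^2}\,dt+\delta\|d\|^2\lesssim\psi(\delta).$$
Thus $\varphi\asymp\psi$, and Proposition 3.2 gives the claim.

*Step 3: sufficiency in* (ii). By (3.8), (3.10) and (3.12), the number $M=1+\sum_jd_j$ is finite. On $\ell^2\times\mathbb R$, minimize $\frac12\|x-d\|^2+\frac12(z-M)^2$ subject to
$$x_j+z\le0\quad(j\ge1),\qquad2z\le0,\qquad0\le1.$$
The last inequality is a zero row of $G$ and ensures that $\overline q\ne0$. The point $(0,-1)$ satisfies (1.2). For $0\le\delta\le1$, the solution of (3.2) is
$$x_j=\min\{\delta/2,d_j\},\qquad z=\delta/2.$$
Indeed, this point is feasible and satisfies the sufficient KKT conditions with the nonnegative summable multipliers
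$$m_j=(d_j-\delta/2)_+\quad(j\geq 1),\qquad m_0=\tfrac12\Big(M-\frac\delta2-\sum_{j\ge1}m_j\Big),$$
where $m_0$ belongs to the constraint $2z\le\delta$. Thus $\overline u=0$, (1.5) holds, and $\|v_\delta\|_U\asymp\omega(\delta)$ by (3.12). Proposition 3.2 completes the proof. $\square$

For example, under the hypotheses of [11, Theorem 3.8], the exact order $\sqrt\varepsilon\,|\log\varepsilon|^{-r}$ can occur if and only if $r>1/2$.

### 3.3. Stability for a rescaled representation

By Theorem 3.6(ii), the exponent $1/2$ cannot be raised for normalized representations in general. A different scaling raises it to $1$.

**Theorem 3.7.** *Assume (1.2) and (1.5), and let $\Lambda$ be normalized. Put $e=w-G\overline a$ and choose $k>0$ with $e+kB_Y\subset K$. Let $\widehat C_\varepsilon$ be the cones (1.4) built on*
$$\widehat\lambda_i^*=\frac{k}{\lambda_i^*(e)}\,\lambda_i^*.$$
*Then $C_\varepsilon\subset\widehat C_\varepsilon$, and the regularization by $\widehat C_\varepsilon$ satisfies $E(\varepsilon)\asymp g(\varepsilon)\asymp\varepsilon$.*

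*Proof.* Since $\lambda_i^*(e)\ge k$, the new family is a representation whose gauge is at most $\rho$. This gives the inclusion.

Consider (3.2) for the new family and put $\tau=\delta/k$. Its constraint reads $Gu-w-\tau e\in-K$. This holds exactly when $(u+\tau\overline a)/(1+\tau)$ is feasible for (1.1). Let $\Pi$ be the projection onto the feasible set of (1.1) in the norm $\|\cdot\|_J$. Then $\overline u=\Pi(u_\circ)$ and
$$v_\delta=(1+\tau)\,\Pi\Big(\frac{u_\circ+\tau\overline a}{1+\tau}\Big)-\tau\overline a.$$
As $\Pi$ is nonexpansive,
$$\|v_\delta-\overline u\|_J\le\tau\big(\|u_\circ-\overline a\|_J+\|\overline u-\overline a\|_J\big).$$
Proposition 3.2 now gives $\varepsilon\lesssim g(\varepsilon)\lesssim E(\varepsilon)\lesssim\varepsilon$. $\square$

## 4. Application to problems with $L^p$ constraints

We now take $Y=L^p(\Omega)$ and $K=L^p_+(\Omega)$ on a bounded convex domain $\Omega\subset\mathbb R^n$, and we use the representation of [11, Section 4]. Assumption (1.5) remains in force.

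A *partition* is a finite collection of compact convex *cells* whose interiors are nonempty and pairwise disjoint and whose union is $\overline\Omega$. Fix a family of partitions that contains members of arbitrarily small mesh size. Write $\langle y\rangle_\Delta$ for the mean of $y$ over $\Delta$, and set
$$\lambda_\Delta^*(y)=|\Delta|^{1/p}\langle y\rangle_\Delta,\qquad\beta^*(y)=|\Omega|^{1/p}\langle y\rangle_\Omega,$$
where $\Delta$ runs over all cells of the family. Cellwise averages of $y$ converge to $y$ in $L^1$ as the mesh size tends to zero, so this is a normalized representation. Unless stated otherwise, $g$ and $E$ refer to its constructible cones. The constraint in (3.2) becomes

$$\langle Gu-w\rangle_\Delta\le\delta\,|\Delta|^{-1/p}\quad\text{for every cell }\Delta. \tag{4.1}$$

The *pointwise Slater condition* requires $\overline a\in U$ and $k>0$ with

$$w-G\overline a\ge k\quad\text{a.e. in }\Omega. \tag{4.2}$$

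### 4.1. Finite exponents

For $p<\infty$ the cone has empty interior, and the two regularizations can behave very differently.

**Theorem 4.1.** *Let $1\le p<\infty$ and $\Omega=(0,1)$, and let $\psi$ be any positive function with $\psi(0+)=0$. There is a problem with $U=\mathbb R$ that satisfies (4.2), has a multiplier with bounded density, and for which*
$$E(\varepsilon)/\psi(\varepsilon)\to\infty\quad\text{as }\varepsilon\to0.$$
*The Henig regularization of the same problem has error of exact order $\varepsilon$.*

*Proof.* Choose integers $N_1<N_2<\cdots$ such that, with $\delta_j=N_j^{-1/p}$, we have $\psi\le4^{-j}$ on $(0,\delta_{j-1}]$ for $j\ge2$. Put
$$O_j=\bigcup_{l=0}^{N_j-1}\Big(\frac l{N_j},\frac{l+2^{-j-1}}{N_j}\Big),\qquad O=\bigcup_{j\ge1}O_j.$$
Then $1/4\le|O|\le1/2$. Let $J(u)=\frac12(u-1)^2$, let $Gu$ be the constant function $u$, and let $w=\mathbf 1_O$. The constraint means $u\le0$. Thus $\overline u=0$, $b=|O|$, and (1.5) and (4.2) hold. The density $\mathbf 1_{\Omega\setminus O}/|\Omega\setminus O|$ defines a multiplier.

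Let $\delta\in[\delta_j,\delta_{j-1}]$. If an interval $\Delta$ has length at least $1/N_j$, then periodicity gives
$$|\Delta\cap O_j|\ge\lfloor N_j|\Delta|\rfloor\,\frac{2^{-j-1}}{N_j}\ge2^{-j-2}|\Delta|.$$
If $\Delta$ is shorter, then $\delta|\Delta|^{-1/p}\ge1$. Hence $u=2^{-j-2}$ satisfies (4.1), and
$$\varphi(\delta)\ge2^{-j-3}\ge2^{j-3}\psi(\delta).$$
So $\varphi(\delta)/\psi(\delta)\to\infty$. Proposition 3.2 and concavity give $E(\varepsilon)\gtrsim\varphi(b\varepsilon)\ge b\varphi(\varepsilon)$, which proves the first claim.

For the Henig regularization, Corollary 3.5(b) gives $u_\varepsilon-u_\varepsilon^2/2\asymp\varepsilon$ and $u_\varepsilon\to0$. Hence $u_\varepsilon\asymp\varepsilon$. $\square$

For positive results we assume quasi-uniform cells: there is $c_0>0$ such that, for every $h\in(0,1]$, the family contains a partition $P_h$ with

$$\operatorname{diam}\Delta\le c_0h,\qquad|\Delta|\ge h^n/c_0\qquad(\Delta\in P_h). \tag{4.3}$$

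A nonnegative step function $\mu=\sum_{\Delta\in P_h}c_\Delta\mathbf 1_\Delta$ represents the functional $\sum_\Delta c_\Delta|\Delta|^{1-1/p}\lambda_\Delta^*$. Therefore

$$|\mu|_\Lambda\le c_0^{1/p}\,h^{-n/p}\,\|\mu\|_{L^1}. \tag{4.4}$$

**Proposition 4.2.** *Let $1\le p<\infty$, and assume (4.3) with nested partitions $P_{2^{-j}}$, $j\ge0$. Suppose that the problem has a multiplier whose density $\mu$ is Hölder continuous of order $s\in(n/p,1]$, or that $n=1<p$ and the density has bounded variation. Then this multiplier is admissible, and the conclusions of Corollary 3.5 hold.*

*Proof.* In the second case put $s=1$. Let $\mu_j$ be the step function equal to $\inf_\Delta\mu$ on each $\Delta\in P_{2^{-j}}$, where we use a nonnegative representative of $\mu$. Then $0\le\mu_j\le\mu_{j+1}\le\mu$ a.e., and $\|\mu-\mu_j\|_{L^1}\le c\,2^{-js}$. By (4.4),
$$|\mu_0|_\Lambda+\sum_{j\ge0}|\mu_{j+1}-\mu_j|_\Lambda\le c'\sum_{j\ge0}2^{-j(s-n/p)}=:m<\infty.$$
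Thus $\int\mu_jy\le m\rho(y)$ for all $j$ and $y$. Dominated convergence gives the same bound for $\mu$. $\square$

The next result needs no multiplier in $L^p(\Omega)^*$.

**Theorem 4.3.** *Let $1\le p<\infty$ and assume (4.2) and (4.3). Suppose that $w\in C(\overline\Omega)$ and that $G$ maps $U$ boundedly into $C^{0,\gamma}(\overline\Omega)$, where $0<\gamma\le1$. Let $A=\{x\in\overline\Omega:\overline q(x)=0\}$, and suppose that for some $\alpha\in(0,2\gamma]$,*

$$|\overline q(x)|\le c\operatorname{dist}(x,A)^\alpha\quad\text{on }\overline\Omega. \tag{4.5}$$

*Then*
$$g(\varepsilon)=\mathcal O(\varepsilon^\theta),\qquad E(\varepsilon)=\mathcal O(\varepsilon^{\theta/2}),\qquad\theta=\frac{\alpha p}{\alpha p+n}.$$
*For $\Omega=(0,1)^n$ and every $\alpha\in(0,2]$, there is such a problem, with $U=\mathbb R^2$ and $\gamma=\alpha/2$, for which both orders are exact.*

If $w\in C^{0,\gamma}(\overline\Omega)$, then (4.5) holds automatically with $\alpha=\gamma$.

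*Proof.* Regarded as a problem with constraint space $C(\overline\Omega)$, (1.1) satisfies the Slater condition. So there is a finite positive measure $\nu$, concentrated on $A$, with $DJ(\overline u)+\nu\circ G=0$. By (1.5), $\nu\neq0$, and so $A\ne\emptyset$.

Split $\overline\Omega$ into disjoint Borel sets $\Delta'\subset\Delta$, $\Delta\in P_h$, and define
$$\mu_h^*(y)=\sum_{\Delta\in P_h}\nu(\Delta')\,\langle y\rangle_\Delta.$$
By (4.4), $|\mu_h^*|_\Lambda\lesssim h^{-n/p}$. Every cell with $\nu(\Delta')>0$ meets $A$, so $-\mu_h^*(\overline q)\lesssim h^\alpha$. Finally,
$$|(\mu_h^*-\nu)(Gu)|\le\sum_\Delta\int_{\Delta'}|\langle Gu\rangle_\Delta-Gu|\,d\nu\lesssim h^\gamma\|u\|_U.$$
Now (3.9) gives
$$\varphi(\delta)\lesssim\delta h^{-n/p}+h^\alpha+h^{2\gamma}.$$
The choice $h^{\alpha+n/p}=\delta$ yields $\varphi(\delta)\lesssim\delta^\theta$, and (3.4) yields $\|v_\delta-\overline u\|_U\lesssim\delta^{\theta/2}$. Proposition 3.2 proves the upper bounds.

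For sharpness, let $\gamma=\alpha/2$ and
$$J(u)=\tfrac12u_1^2+\tfrac12(u_2-1)^2,\qquad(Gu)(x)=u_1|x|^\gamma+u_2,\qquad w(x)=|x|^{2\gamma}.$$
Feasibility forces $u_2\le0$, so $\overline u=0$ and $A=\{0\}$. All the hypotheses hold, with $\overline a=(0,-1)$. Constraint (4.1) reads
$$s_\Delta u_1+u_2\le R_\Delta,\qquad s_\Delta=\langle|x|^\gamma\rangle_\Delta,\quad R_\Delta=\langle|x|^{2\gamma}\rangle_\Delta+\delta|\Delta|^{-1/p}.$$
At least half of $\Delta$ lies outside the ball of volume $|\Delta|/2$ centered at the origin. Hence $s_\Delta\ge c|\Delta|^{\gamma/n}$. Put $r=n/(\gamma p)$ and $\eta=\delta^{\theta/2}$, so that $\delta=\eta^{2+r}$. Together with Jensen's inequality, this gives, for some $c_1\in(0,1]$,

$$R_\Delta\ge s_\Delta^2+c_1\eta^2(\eta/s_\Delta)^r\ge c_1\eta^2. \tag{4.6}$$

Thus $(0,c_1\eta^2)$ satisfies (4.1), and $\varphi(\delta)\gtrsim\eta^2=\delta^\theta$.

Write $v_\delta=(\xi_1,\xi_2)$. The upper bounds give $|v_\delta|\lesssim\eta$ and $\xi_2=\varphi(\delta)+\frac12|v_\delta|^2\lesssim\eta^2$. So there is $c_2$, independent of small $\delta$, such that $s_\Delta\xi_1+\xi_2\le c_2\eta^2$ whenever $s_\Delta\le\eta$. Fix $\zeta\in(0,1)$ with $c_1\zeta^{-r}\ge c_2+1$.

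By (4.6), every constraint with $s_\Delta\le\zeta\eta$ has slack at least $\eta^2$ at $v_\delta$. The left-hand sides of the other constraints do not increase in the direction $(-1,\zeta\eta)$. Hence $v_\delta+t(-1,\zeta\eta)$ satisfies (4.1) for $0\le t\le\eta$. Optimality of $v_\delta$ gives
$$-\xi_1+(\xi_2-1)\zeta\eta\ge0,$$
and so $|\xi_1|\ge\zeta\eta/2$ for small $\delta$. Proposition 3.2 transfers both lower bounds to $g$ and $E$. $\square$

### 4.2. The exponent $p=\infty$

Here (4.2) is the Slater condition itself, with $e=w-G\overline a$ and $e+kB_Y\subset K$. Corollary 3.5(a) and Theorem 3.7 therefore give the following improvement of [11, Theorem 4.3].

**Theorem 4.4.** *Let $p=\infty$ and assume (4.2). Then $E(\varepsilon)$ is bounded, for small $\varepsilon$, by a rate satisfying (3.10), and hence $E(\varepsilon)=o(\sqrt\varepsilon)$. If the regularized constraints are replaced by*
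$$(1-\varepsilon)\,k\,\frac{\langle Gu-w\rangle_\Delta}{\langle w-G\overline a\rangle_\Delta}+\varepsilon\langle Gu-w\rangle_\Omega\le0\quad\text{for every cell }\Delta,$$
*then the error has exact order $\varepsilon$.*

## 5. An example

The test problem of [11, Section 5], which is based on [3, Example 3.20], is
$$\text{Minimize }\tfrac12u^2\quad\text{subject to } -u\le-t\ \text{ for a.e. }t\in(0,1),\quad u\in\mathbb R.$$
The family consists of all uniform partitions of $[0,1]$. Let $1\le p<\infty$. We have $\overline u=1$, $\overline q(t)=t-1$ and $b=1/2$. Theorem 4.3 applies with $n=\alpha=1$ and gives $g(\varepsilon)=\mathcal O(\varepsilon^{p/(p+1)})$.

Proposition 3.2 also gives the leading constant. In the partition with $N$ cells, the last cell imposes the strongest constraint in (4.1). For small $\delta$, therefore,
$$1-v_\delta=\min_{N\in\mathbb N}\Big(\frac1{2N}+\delta N^{1/p}\Big).$$
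Over real $N>0$, the minimum is attained at $N=(2\delta/p)^{-p/(p+1)}$ and equals $\frac{p+1}2(2\delta/p)^{p/(p+1)}$. This minimizer tends to infinity, so restricting $N$ to integers changes the value by a factor $1+o(1)$.

Since $\varphi(\delta)/(1-v_\delta)\to1$ and $g(\varepsilon)/E(\varepsilon)\to1$, Proposition 3.2 with $\delta=\varepsilon/2$ yields
$$E(\varepsilon)=(1+o(1))\,\frac{p+1}2\Big(\frac\varepsilon p\Big)^{p/(p+1)}.$$
The exponent $p/(p+1)$ accounts for all the experimental orders in [11, Table 5.1], for instance $0.5$, $0.667$ and $0.909$ for $p=1$, $2$ and $10$.

## References

[1] W. Alt, *Stability of solutions for a class of nonlinear cone constrained optimization problems I: Basic theory*, Numer. Funct. Anal. Optim. **10** (1989), 1053–1064.

[2] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, Berlin, 1976.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

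[4] J. M. Borwein and D. Zhuang, *Super efficiency in vector optimization*, Trans. Amer. Math. Soc. **338** (1993), 105–122.

[5] D. Brézis, *Classes d'interpolation associées à un opérateur monotone*, C. R. Acad. Sci. Paris Sér. A **276** (1973), 1553–1556.

[6] J. V. Burke, *Calmness and exact penalization*, SIAM J. Control Optim. **29** (1991), 493–497.

[7] M. I. Henig, *Proper efficiency with respect to cones*, J. Optim. Theory Appl. **36** (1982), 387–407.

[8] M. Hintermüller, A. Schiela and W. Wollner, *The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim. **24** (2014), 108–126.

[9] B. Hofmann, *Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators*, Math. Methods Appl. Sci. **29** (2006), 351–371.

[10] L. Huerga, A. A. Khan and M. Sama, *A Henig conical regularization approach for circumventing the Slater conundrum in linearly $\ell^p_+$-constrained least squares problems*, J. Appl. Numer. Optim. **1** (2019), 117–129.

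[11] B. Jadamba, A. A. Khan and M. Sama, *Stable conical regularization by constructible dilating cones with an application to $L^p$-constrained optimization problems*, Taiwanese J. Math. **23** (2019), 1001–1023.

[12] A. A. Khan and M. Sama, *A new conical regularization for some optimization and optimal control problems: convergence analysis and finite element discretization*, Numer. Funct. Anal. Optim. **34** (2013), 861–895.

[13] A. A. Khan and M. Sama, *Stability analysis of conically perturbed linearly constrained least-squares problems by optimizing the regularized trajectories*, Optim. Lett. **15** (2021), 2127–2145.

[14] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[15] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control **13** (1975), 271–273.
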